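# The Cost of Doubting a Preference Model in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagadeesan, Wei, Wang, Jordan, and Steinhardt showed that a platform learns stable outcomes much faster when preferences have a known structure. We determine how much of this gain survives if the platform must also keep its regret at $O(B)$ when the assumed structure is wrong.

Consider $T$ rounds and $N$ agents, any number of whom may arrive in a round. Let $B$ lie between the minimax rate $N^{3/2}\sqrt T$ (times logarithmic factors) and a small constant times $NT$. The worst-case extra regret when the model is right is $\tilde\Theta(N^2T/B)$ if arrivals are fixed in advance. It is $\tilde\Theta(N^3T/B)$ if arrivals may react to past matches and feedback. In the first case, a structured guarantee can be combined with minimax robustness essentially for free. In the second, minimax robustness erases the benefit of structure, even in a market with three types. Both results hold with and without transfers.

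## 1 Introduction

A large matching platform cannot try out every customer with every provider. It therefore pools data through a model, for instance by treating agents of the same type as interchangeable. The model may be wrong. If it undervalues pairs that the platform never matches, those pairs can block every outcome while the feedback continues to agree with the model. *What does it cost a platform to protect itself against this possibility?*

We study this question in the framework of Jagadeesan et al. [JWW+21], where regret is cumulative Subset Instability. With $N$ agents, at most $n$ of whom arrive per round, their bounds are:

- $\tilde O(N\sqrt{nT})$ for unstructured preferences;
- $\tilde O(|\mathcal C|\sqrt{nT})$ for $|\mathcal C|$ types;
- $\tilde O(d\sqrt{NnT})$ for $d$-dimensional linear preferences.

Each bound needs its own confidence sets. We ask whether one algorithm can attain a structured bound and the unstructured bound together. More generally, we require regret $O(B)$ on every instance and measure the extra regret when the model is correct.

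| Arrivals | Lower bound | Upper bound |
|---|---|---|
| Oblivious | $\Omega(n^2T/B)$ | $\tilde O(n^2T/B)$ |
| Adaptive | $\Omega(n^3T/B)$ | $\tilde O(N^2nT/B)$ |

*Table 1: Worst-case extra regret under a correct model, for $n\ge12$ and $\tilde\Omega(N\sqrt{nT})\le B\le nT/1200$. The second row is tight when $n=\Theta(N)$.*

**Limits on combining guarantees.** Our main lower bound uses a market in which customers can leave permanently, as they might after finding a provider whom they like.

**Theorem 1.1** (Informal, see Theorem 6.1). *Let $n=N$ and $T=\tilde\Omega(N)$, and allow departures to depend on preferences and past feedback. Every algorithm with worst-case regret $\tilde O(N^{3/2}\sqrt T)$ has regret $\tilde\Omega(N^{3/2}\sqrt T)$ on a particular three-type utility function. This holds even if that function is given to the algorithm as its model.*

**When robustness is free.** If arrivals do not react to the platform, the cost falls by a factor of $N$ when $n=N$.

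**Theorem 1.2** (Informal, see Theorem 5.1). *Let arrivals be oblivious and $nT=\tilde\Omega(N^2)$. Any model-based upper confidence bounds can be combined with a worst-case guarantee of $\tilde O(N\sqrt{nT})$, at an additive cost of $\tilde O(\sqrt{nT})$ when the model is correct.*

Up to logarithms, this cost is no larger than the typed bound with a single type.

**Auditing an equilibrium.** To prove Theorem 1.2, we test a random sample of the pairs that are close to blocking. The obstacle is that such a pair can be expensive to test. Matching it displaces two other agents and may force a rearrangement of the whole market.

With transfers, we show that every assignment game has a core point at which nearly blocking pairs are cheap to match on average (Lemma 4.4). Without transfers there are no prices to adjust, and a test can create new nearly blocking pairs that also need testing. We control this recursion by rounding in the lattice of stable matchings (Section 7).

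### 1.1 Related work

We use the learning model and both instability measures of [JWW+21], and Lemma 4.1 extends their confidence-set lemma. Later work on structured matching markets includes [MWX+22, LMPM26]. We know of no earlier tradeoff between structured and unstructured guarantees for Subset Instability.

The closest results concern bandit model selection. Lattimore [Lat15] found the regret frontier for $K$-armed bandits. Marinov and Zimmert [MZ21] treated nested policy classes, and Zhu and Nowak [ZN22] treated linear bandits. In those frontiers, the product of the two guarantees is about the square of the larger class's minimax regret. Here that would be $N^3T$, which turns out to be correct for adaptive arrivals and too large for oblivious ones. Our oblivious lower bound follows the change-of-measure argument of [Lat15], and Theorem 5.2 borrows its shifted index. The idea of an adversary who withdraws an opportunity once it has been explored appears in [MZ21].

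Corralling methods [ALNS17] need observed losses, and instability is not observed. We instead test the model and switch on failure, as in [CMB20, CGLB24]. Randomly scheduled tests at several scales come from nonstationary bandits [AGO19, WL21]. Exploration at a rate inverse to a gap goes back to [AL99].

## 2 Preliminaries

A market has customers $I$ and providers $J$, with at most $n$ agents in total. A *pair* is an element $e=(i,j)$ of $I\times J$. Agent $a$ has utility $u_a(a')\in[-1,1]$ for partner $a'$, and $u_a(a)=0$. For a matching $X$, let $\mu_X(a)$ be the partner of $a$, or $a$ itself if unmatched. Write $u(X)=\sum_a u_a(\mu_X(a))$.

With transferable utilities (TU), an outcome $(X,\tau)$ has transfers that sum to zero on each matched pair and vanish on unmatched agents. With non-transferable utilities (NTU), $\tau=0$. The payoff of $a$ is $u_a(\mu_X(a))+\tau_a$.

The *slack* of $e=(i,j)$ at a payoff vector $r$ is

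$$
s_e(r;u)=\begin{cases}(r_i-u_i(j))+(r_j-u_j(i))&\text{(TU)},\\ \max\{r_i-u_i(j),\ r_j-u_j(i)\}&\text{(NTU)}.\end{cases}
$$

Call $r$ *$u$-feasible* if $r\ge0$ and all slacks are nonnegative. An outcome is *stable* if its payoff vector is $u$-feasible. Its *instability* is the least value of $\sum_a z_a$ over subsidies $z\ge0$ whose addition makes the payoff vector $u$-feasible. These are the subsidy formulations of Subset Instability and NTU Subset Instability in [JWW+21]. In the TU model, summing constraints shows that instability is at least $\max_{X'}u(X')-u(X)$.

We use two classical facts.

- **TU** [SS71]. The *core*, which consists of the $u$-feasible vectors with sum $\max_X u(X)$, is nonempty.
- **NTU** [GS62, Knu76]. Under strict preferences, the stable matchings form a nonempty lattice. The join of two stable matchings gives each customer the better of her two partners and each provider the worse. The meet does the reverse.

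## 3 Learning Problem and Feedback Model

There are $N$ agents, and $2\le n\le N$. In each of $T$ rounds, at most $n$ agents arrive and the platform selects an outcome for them. Each matched agent reports its utility plus independent, mean-zero, 1-subgaussian noise. *Regret* is the expected sum of the instabilities.

Arrivals are *oblivious* if their sequence is fixed in advance, though unknown to the platform. They are *adaptive* if a randomized rule chooses them from the past history. A worst-case guarantee must hold for every combination of utility function and arrival rule.

Set $L=\lceil10\ln(NT)\rceil$. For an estimate $v$ of $u$, define

$$
\operatorname{over}(X;v)=\sum_a\big(v_a(\mu_X(a))-u_a(\mu_X(a))\big)_+ .
$$

### 3.1 Preference models

**Definition 3.1.** An *estimator* maps the matchings and reports before round $t$ to a utility function $U^t$ with values in $[-1,1]$. It has *budget $W$ on a class $\mathcal U$* if, for every $u\in\mathcal U$ and every adaptive choice of possibly empty matchings $X^t$ on at most $n$ agents,

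$$
\Pr[U^t\ge u\text{ for all }t]\ge1-\frac1{nT},\qquad \mathbb E\sum_t\operatorname{over}(X^t;U^t)\le W.
$$

The usual confidence bounds give the following budgets.

- **Unstructured preferences.** Let $\bar U^t$ be the mean of an entry's $k$ reports plus $\sqrt{2L/k}$, clipped to $[-1,1]$, and let it be $1$ if $k=0$. With probability at least $1-1/(nT)$, we always have $0\le\bar U^t-u\le\min\{2,2\sqrt{2L/k}\}$. Cauchy–Schwarz gives budget $W_0=O(N\sqrt{nTL})$ on all utility functions.
- **Typed preferences**, where utilities depend only on the two agents' known types. Pooling reports gives budget $O(|\mathcal C|\sqrt{nTL}+|\mathcal C|^2n)$. The second term covers the at most $2n$ reports per type pair that arrive in rounds starting with a count below $n$.
- **Linear preferences**, where $u_a(a')=\langle\phi(a),c_{a'}\rangle$ with both vectors in the unit ball of $\mathbb R^d$ and $c_{a'}$ known. One confidence ellipsoid per agent gives budget $\tilde O(d\sqrt{NnT})$ [JWW+21].
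- **A single predicted utility function.** The constant estimator has budget $0$.

## 4 Auditing a Stable Outcome

In this section we fix the arriving agents and an estimate $v$ with values in $[-1,1]$.

### 4.1 Proposals

A *proposal* $o=(X,r)$ consists of a matching and a $v$-feasible vector. In the NTU model we also require $r_a\ge v_a(\mu_X(a))$ for all $a$. Write

$$
\operatorname{cost}(o)=\sum_a r_a-v(X),\qquad s_e(o)=s_e(r;v).
$$

To *implement* $o$, select $X$. In the TU model, also set $\tau_i=r_i-v_i(j)=-\tau_j$ for each $(i,j)\in X$. A stable outcome for $v$ is the implementation of a proposal of cost zero.

The amount by which $v$ undervalues $e=(i,j)$ is

$$
g_e=(u_i(j)-v_i(j))_++(u_j(i)-v_j(i))_+\in[0,4].
$$

**Lemma 4.1.** *For every $\eta\ge0$, implementing $o=(X,r)$ has instability under $u$ at most*

$$
\operatorname{cost}(o)+\operatorname{over}(X;v)+n\eta+\sum_e g_e\,\mathbf 1\big[g_e>\max\{s_e(o),\eta\}\big].
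$$

*Proof.* Add $\eta$ to every coordinate of $r$. For each pair counted in the last sum, also add $g_e$ to one endpoint. In the NTU model, choose an endpoint that attains the maximum defining $s_e(o)$. Replacing $v$ by $u$ lowers the slack of $e$ by at most $g_e$, so the resulting vector $r'$ is $u$-feasible.

The estimated payoffs $\hat r_a=v_a(\mu_X(a))+\tau_a$ satisfy $\hat r\le r$ and $\sum_a(r_a-\hat r_a)=\operatorname{cost}(o)$. The subsidy $r'_a-\hat r_a+(v_a(\mu_X(a))-u_a(\mu_X(a)))_+$ is nonnegative and raises the true payoff of $a$ to at least $r'_a$. Sum over $a$. ∎

### 4.2 Audit plans

Fix a nonempty finite set of scales $\mathcal D\subset(0,8)$ and a rate $\lambda\in(0,1]$ such that

$$
n^2\sum_{\delta\in\mathcal D}\lambda/\delta\le1/8. \tag{1}
$$

A proposal creates a demand for testing each of its nearly blocking pairs:

$$
y_e(o)=\sum_{\delta\in\mathcal D}\frac\lambda\delta\,\mathbf 1[s_e(o)<\delta].
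$$

By (1), $\sum_e y_e(o)\le1/8$.

**Definition 4.2.** A *label* is a pair or the symbol $\varnothing$. An *audit plan* consists of a distribution $\pi$ on labels and a proposal $o_f$ for each label $f$. For every pair $e$, the matching of $o_e$ must contain $e$, and

$$
\pi_e=\sum_f\pi_f\,y_e(o_f). \tag{2}
$$

The cost of the plan is $\sum_f\pi_f\operatorname{cost}(o_f)$.

Equation (2) says that the plan meets all demand for tests, including the demand created by its own tests.

**Proposition 4.3.** *There is an audit plan of cost at most $4\lambda n^2|\mathcal D|$ in the TU model, and of cost $O(\lambda n^2|\mathcal D|\log(n/\lambda))$ in the NTU model.*

We prove the TU case next and the NTU case in Section 7.

### 4.3 A core point that is cheap to audit

Let $\Delta_e=\max_Xv(X)-\max_{X\ni e}v(X)$ be the welfare lost by forcing $e$ into the matching. One cannot always make every slack comparable to $\Delta_e$. For example, if the second-best matching rotates $k$ couples, its $k$ new pairs have the same $\Delta_e$, and their slacks at any core point sum to that value. The comparison does hold on average.

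**Lemma 4.4.** *In the TU model there is a core point $p$ for $v$ such that, for every provider $j$ and every $\delta>0$,*

$$
\sum_{i:\ s_{ij}(p;v)<\delta}\Delta_{ij}\le4n\delta.
$$

*Proof.* Write $w_{ij}=v_i(j)+v_j(i)$. Use coordinates $x_i=p_i$ for customers, $x_j=-p_j$ for providers, and $x_0=0$ for one extra node. There are $\nu\le n+1$ nodes.

Fix an optimal matching. A feasible vector is in the core exactly when the pairs of this matching have zero slack and its unmatched agents have zero payoff. Thus all constraints defining the core bound differences $x_a-x_b$. Let

$$
D(a,b)=\max_{x\in\text{core}}(x_a-x_b).
$$

(Tight pairwise bounds of this kind also appear in [NR02].) The function $D$ satisfies the triangle inequality. Any vector with $x_a-x_b\le D(a,b)$ for all $a,b$ lies in the core once it is translated so that $x_0=0$. This applies to $a\mapsto D(a,k)$ and $a\mapsto-D(k,a)$ for every node $k$, and hence to their average

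$$
x_a=\frac1{2\nu}\sum_k\big(D(a,k)-D(k,a)\big).
$$

Let $p$ be the corresponding core point. Its slacks are $s_{ij}=x_i-x_j-w_{ij}$.

Fix $j$, and define

$$
\omega_a=D(a,j)+D(j,a),
$$
$$
\psi(a,k)=\big[D(j,a)+D(a,k)-D(j,k)\big]+\big[D(k,j)+D(j,a)-D(k,a)\big].
$$

Both brackets are nonnegative. Expanding gives

$$
\psi(a,k)+\psi(k,a)=\omega_a+\omega_k,\qquad \sum_k\psi(a,k)=2\nu\big(x_a-x_j+D(j,a)\big).
$$

For a customer $i$ we have $D(j,i)\le-w_{ij}$, so $\sum_k\psi(i,k)\le2\nu s_{ij}$. With $S=\{i:s_{ij}<\delta\}$, it follows that

$$
|S|\sum_{i\in S}\omega_i=\sum_{i,k\in S}\psi(i,k)\le2\nu\delta|S|.
$$

Thus $\sum_{i\in S}\omega_i\le2\nu\delta$.

Raising $w_{ij}$ by $\Delta_{ij}$ leaves the optimal welfare unchanged. A core point of the raised market is therefore a core point of the original market with slack at least $\Delta_{ij}$ at $(i,j)$. Hence

$$
\Delta_{ij}\le D(i,j)-w_{ij}=\omega_i-D(j,i)-w_{ij}\le\omega_i+s_{ij}.
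$$

Summing over $S$ gives at most $(2\nu+|S|)\delta\le4n\delta$. ∎

*Proof of Proposition 4.3, TU case.* Use the vector $p$ in every proposal. Let $o_\varnothing$ use an optimal matching, and let $o_e$ use a best matching containing $e$. Their costs are $0$ and $\Delta_e$. All these proposals have the same slacks, so setting $\pi_e=y_e(o_\varnothing)$ and giving the remaining mass to $\varnothing$ satisfies (2). By Lemma 4.4, the cost is at most $\sum_\delta(\lambda/\delta)\,4n^2\delta$. ∎

## 5 Regret Bounds

In both theorems below, the market is TU or NTU, the platform is given an estimator $U$ with budget $W$ on $\mathcal U$, and

$$
4L^2N\sqrt{nT}\le B\le nT. \tag{3}
$$

**Theorem 5.1.** *Under oblivious arrivals, there is an algorithm with regret $O(B)$ for every $u$ and regret $O(W+L^3n^2T/B)$ for every $u\in\mathcal U$.*

**Theorem 5.2.** *Under adaptive arrivals, there is an algorithm with regret $O(B)$ for every $u$ and regret $O(W+LN^2nT/B)$ for every $u\in\mathcal U$.*

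All TU proposals that we implement use core points, whose coordinates lie in $[0,2]$. Each round therefore has instability $O(n)$ in either model. Events of probability $O(1/(nT))$ contribute only $O(1)$ to regret.

### 5.1 Algorithm

Set $\delta_0=B/(nT)$, $\mathcal D=\{2^k\delta_0:k\ge0\}\cap(0,8)$, and

$$
\lambda=\frac LB,\qquad m_\delta=\left\lceil\frac{1024L^2}{\delta^2}\right\rceil,\qquad \rho_\delta=\frac{L\lambda}\delta .
$$

Then $|\mathcal D|=O(L)$. By (3),

$$
n^2\sum_\delta\rho_\delta\le\frac{2L^2n^3T}{B^2}\le\frac18,\qquad m_\delta\,\delta\le2048B\rho_\delta. \tag{4}
$$

In particular, (1) holds.

For each pair $e$ and scale $\delta$, the algorithm keeps a list of rounds, cut into consecutive *blocks* of $m_\delta$ entries. A block is *complete* when it is full. Before play begins, every potential block is *marked* independently with probability $\rho_\delta$.

Round $t$ proceeds as follows.

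1. Let $v^t=\min\{U^t,\bar U^t\}$. Both estimators see only the training rounds defined below, and treat other rounds as empty matchings. Take the audit plan for $v^t$ from Proposition 4.3.
2. Draw a *nominal proposal* $\tilde o^t$ from the plan. Append $t$ to each list $(e,\delta)$ for which $e$ is present and $s_e(\tilde o^t)<\delta$.
3. Toss a fair coin.
   - On heads, this is a *training round*. Implement $\tilde o^t$ and pass the reports to the estimators.
   - On tails, draw $b$ uniformly from $\{1,\dots,L\}$. If at least $b$ marked blocks contain $t$, take the $b$-th in a fixed order and *audit* its pair $e$: implement $o_e$ and record the two reports on $e$. Otherwise implement $\tilde o^t$.
4. Raise an alarm if some entry $(a,a')$ has $k\ge1$ audit reports whose mean exceeds $\min_{s\le t}v^s_a(a')+\sqrt{2L/k}$.

After an alarm, the algorithm restarts with unstructured MatchUCB [JWW+21], which implements a stable outcome for $\bar U^t$ in every round. By Lemma 4.1, this adds at most $W_0+O(1)$ regret.

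Training on the whole plan makes the estimates accurate on the matchings used for audits. Withholding the audit reports keeps the estimates independent of the marks.

### 5.2 Proof of Theorem 5.1

We analyze the run in which alarms are ignored. It agrees with the real run through the first alarm. Let $o^t$ be the implemented proposal. Let $\mathcal H_t$ record the nominal draws, fair coins, and training reports before round $t$. Since arrivals are oblivious, $\mathcal H_{T+1}$ determines all the lists and is independent of the marks.

**Step 1: Comparing implemented and nominal proposals.** Let $\mathcal G_t$ consist of $\mathcal H_t$ and the marks of the blocks completed before round $t$. Given $\mathcal G_t$, the other marks still have their original distribution. By (2), the conditional probability of auditing $e$ is at most

$$
\sum_f\pi_f\sum_\delta\frac{\rho_\delta}{L}\mathbf 1[s_e(o_f)<\delta]=\pi_e.
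$$

Without an audit, $o^t=\tilde o^t$. Thus, for every nonnegative function $\Phi$ of proposals that is determined by $\mathcal G_t$,

$$
\mathbb E\,\Phi(o^t)\le2\,\mathbb E\,\Phi(\tilde o^t). \tag{5}
$$

By (5) and Proposition 4.3, the cost terms of Lemma 4.1 have expected total $O(L^3n^2T/B)$. This is also $O(B)$ by (3).

Each nominal proposal is used for training with probability $1/2$. So the overestimation terms have expected total at most $4W_0$ for every $u$, and at most $4W$ for $u\in\mathcal U$.

**Step 2: A good event.** Consider the following conditions.

- (a) For every entry and every $k$, the mean of its first $k$ audit reports is within $\sqrt{2L/k}$ of the true utility.
- (b) Every round belongs to at most $L$ marked blocks.
- (c) Every complete marked block of scale $\delta$ receives at least $m_\delta/(4L)$ audits.

Each instance of (a) fails with probability at most $2e^{-L}$. By (4) and the independence of the marks, (b) fails in a given round with probability at most $8^{-L}$.

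For (c), fix a marked block. In each of its rounds, consider the event that the coin is tails and $b$ equals the block's rank among the marked blocks containing that round, with the rank capped at $L$. This event has conditional probability $1/(2L)$, and under (b) it is an audit of the block. A Chernoff bound shows that the block completes with fewer than $m_\delta/(4L)$ such events with probability at most $e^{-m_\delta/(16L)}\le e^{-L}$.

There are at most $N^2T|\mathcal D|$ potential blocks. By a union bound, (a)–(c) hold with probability $1-O(1/(nT))$.

**Step 3: A correct model.** Let $u\in\mathcal U$. With probability $1-O(1/(nT))$, condition (a) holds and $v^t\ge u$ for all $t$. There is then no alarm, and every $g_e$ is zero. Lemma 4.1 with $\eta=0$ and Step 1 give regret $O(W+L^3n^2T/B)$.

**Step 4: An arbitrary utility function.** Apply Lemma 4.1 with $\eta=\delta_0$. The terms $n\eta$ sum to $B$. It remains to control

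$$
\Phi_t(o)=\sum_e g^t_e\,\mathbf 1\big[g_e^t>\max\{s_e(o),\delta_0\}\big].
$$

Call a block of list $(e,\delta)$ *faulty* if it contains a round $t$ with $g_e^t>\delta/2$. Let $\kappa$ be the first round in which a marked faulty block completes, or $T$ if there is none.

On the good event, such a block supplies at least $256L/\delta^2$ audits, so the confidence radius is at most $\delta/8$. One of its pair's two utilities was underestimated by more than $\delta/4$. An alarm is therefore raised by the end of round $\kappa$. So it suffices to bound $\mathbb E\sum_{t\le\kappa}\Phi_t(o^t)$. The event $\{t\le\kappa\}$ is determined by $\mathcal G_t$, and (5) reduces this to bounding $\mathbb E\sum_{t\le\kappa}\Phi_t(\tilde o^t)$.

Suppose $e$ contributes to $\Phi_t(\tilde o^t)$. Choose $\delta\in\mathcal D$ with $\delta/2<g_e^t\le\delta$. Then $s_e(\tilde o^t)<\delta$, so $t$ lies in a faulty block of list $(e,\delta)$. Charge the contribution to that block. Each block is charged at most $m_\delta\delta$.

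Each list has at most one block that has begun by round $\kappa$ and was not complete before it. The total charge to these blocks is at most

$$
N^2\sum_\delta m_\delta\delta=O(L^2N^2nT/B)=O(B).
$$

For the other blocks, condition on $\mathcal H_{T+1}$ and order the complete faulty blocks by completion time. Let their marking probabilities be $\rho^{(1)},\rho^{(2)},\dots$. Those completed before $\kappa$ precede the first marked one. By (4), their expected charge is at most

$$
2048B\sum_k\rho^{(k)}\prod_{l<k}(1-\rho^{(l)})\le2048B.
$$

Together with Step 1 and $W_0=O(B)$, this gives regret $O(B)$. ∎

### 5.3 Proof of Theorem 5.2

Pass all reports to both estimators. In each round, implement a stable outcome for

$$
v^t=\max\big\{\bar U^t-\delta_0,\ \min\{U^t,\bar U^t\}\big\}.
$$

We always have $v^t\le\bar U^t$. When $\bar U^t\ge u$, we also have $g_e\le2\delta_0$. Lemma 4.1 with $\eta=2\delta_0$ gives regret at most $W_0+2B+O(1)$.

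Now let $u\in\mathcal U$. Outside an event of probability $O(1/(nT))$,

$$
0\le v^t-u\le(U^t-u)+(\bar U^t-u-\delta_0)_+ .
$$

Summed over the rounds in which a given entry is matched, the last term is at most $2+\sum_{k\ge1}(2\sqrt{2L/k}-\delta_0)_+=O(L/\delta_0)$. Lemma 4.1 with $\eta=0$ gives regret $O(W+N^2L/\delta_0)$. ∎

## 6 Matching Lower Bounds

**Theorem 6.1.** *Let $12\le n\le N$ and $n\sqrt T\le B\le nT/1200$, and let the noise be standard Gaussian. There is a utility function $u^0$, depending only on $N,n,T,B$, that has three types and is linear with $d=1$. The following hold in both the TU and NTU models.*

1. *If an algorithm has regret at most $B$ for all utility functions and oblivious arrivals, then it has regret $\Omega(n^2T/B)$ on $u^0$ with a fixed set of arriving agents.*
2. *If an algorithm has regret at most $B$ for all utility functions and adaptive arrivals, then it has regret $\Omega(n^3T/B)$ on $u^0$ under an adaptive rule whose only changes are permanent departures of customers.*

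The class $\{u^0\}$ has budget zero. In the common range of $B$, Theorem 5.1 is therefore tight up to logarithms, and so is Theorem 5.2 when $n=\Theta(N)$.

### 6.1 The hard market

Let $q=\lfloor n/3\rfloor\ge4$ and $\varepsilon=8B/(qT)$. Then $\varepsilon\le1/36$ and $\varepsilon^2T\ge64$.

There are $q$ customers, $q$ *standard* providers, and $q$ *new* providers. Any other agents are assigned to these types and never arrive. Under $u^0$, providers have utility $1$ for every customer. Customers have utility $\varepsilon$ for standard providers and $0$ for new ones. This is linear with contexts $-1,1,0$ for the three types, taking $\phi=\varepsilon$ for customers and $\phi=-1$ for providers.

Let $\sigma$ assign each customer a *favorite* new provider, independently and uniformly. Obtain $u^\sigma$ from $u^0$ by setting $u_i(\sigma(i))=2\varepsilon$. The expected number of distinct favorites is at least $(1-1/e)q\ge0.63q$.

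A *trial* is a match with a new provider. In a given round, let $P$ be the set of customers present and let $Z_t$ count those matched with their favorites.

**Lemma 6.2.** *Suppose all $2q$ providers are present. Under $u^0$, instability is at least $\varepsilon$ times the number of trials. Under $u^\sigma$, it is at least $\varepsilon(|\sigma(P)|-Z_t)$.*

*Proof.* In the TU model, both quantities are lower bounds on lost welfare. Indeed, the optimal welfare is $(1+\varepsilon)|P|$ under $u^0$ and $(1+\varepsilon)|P|+\varepsilon|\sigma(P)|$ under $u^\sigma$.

In the NTU model, a customer who would gain $\gamma\le1$ with an unmatched provider forces a subsidy of at least $\gamma$ on that pair. Let $O$ be the set of customers in trials of utility $0$. At least $|O|$ standard providers are unmatched, which proves the first claim.

For the second, choose for each unmatched provider in $\sigma(P)$ one present customer who favors him, and call this set of customers $R$. Then $|R|+|O|\ge|\sigma(P)|-Z_t$. Pair the customers of $R$ with their favorites, and those of $O\setminus R$ with distinct unmatched standard providers. These pairs are disjoint. Each customer gains at least $\varepsilon$, and those in $R\cap O$ gain $2\varepsilon$. The total subsidy is at least $\varepsilon(|R|+|O|)$. ∎

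Write $Z=\sum_tZ_t$. Let $S$ be the expected number of trials under $u^0$, so the regret on $u^0$ is at least $\varepsilon S$.

### 6.2 Fixed arrivals

Let all $3q$ agents arrive in every round. Averaging Lemma 6.2 over $\sigma$ gives $B\ge\varepsilon(0.63qT-\mathbb E Z)$, so the average of $\mathbb E Z$ under $u^\sigma$ is at least $qT/2$. Under $u^0$, the same count has average expectation $S/q\le T\le qT/4$.

Since $0\le Z\le qT$, the average total variation distance between the two laws of the history is at least $1/4$. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $1/8$. By the chain rule, with $u^0$ as the first argument, this average equals $2\varepsilon^2S/q$. Hence

$$
\varepsilon S\ge\frac q{16\varepsilon}=\frac{q^2T}{128B}.
$$

This proves part 1. ∎

### 6.3 Adaptive departures

Under $u^\sigma$, customers will leave before the platform can confirm a favorite. Under $u^0$, departures will imitate this behavior. Define

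$$
\ell(y)=e^{2\varepsilon y-2\varepsilon^2},\qquad\theta=e^{4\varepsilon^2}-1,\qquad h=128\theta.
$$

Then $512\varepsilon^2\le h\le640\varepsilon^2<1/2$. For a standard Gaussian $Y$,

$$
\mathbb E\,\ell(Y)=1,\qquad\mathbb E(\ell(Y)-1)^2=\mathbb E\frac{(\ell(Y)-1)^2}{\ell(Y)}=\theta. \tag{6}
$$

For each customer $i$ and new provider $j$, start with $\Lambda_{ij}=1$. After a trial of $(i,j)$ in which $i$ reports $Y$, multiply $\Lambda_{ij}$ by $(1-h)\ell(Y)$. Let $M_i=\sum_j\Lambda_{ij}$. For a given trial, $\Lambda$ and $\alpha$ denote the values of $\Lambda_{ij}$ and $\Lambda_{ij}/M_i$ just before it.

A customer can leave permanently after a trial in two ways.

- She may *defect*. Under $u^\sigma$, this has probability $h$ if the trial was with her favorite, and probability $0$ otherwise. Under $u^0$, it has probability
$$
\frac{h\alpha\ell(Y)}{1-\alpha+\alpha\ell(Y)}. \tag{7}
$$
- If she does not defect, she *quits* when the updated $M_i$ is below $q/2$.

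Both rules use only the past and fresh randomness. The quitting rule ensures that $\alpha\le2\Lambda/q$ in every trial.

Consider the full transcript, including the reasons for departures. Let $\mathbb P$ be its law under $u^0$, and let $\mathbb Q$ be its law under $u^\sigma$ averaged over $\sigma$. Let $V$ be the number of customers who leave.

**Step 1: Many customers leave under $\mathbb Q$.** Each customer meets her favorite at most $1/h$ times in expectation. Each departure reduces $|\sigma(P)|$ by at most one. Lemma 6.2 gives

$$
B\ge\varepsilon\big(0.63qT-T\,\mathbb E_{\mathbb Q}V-q/h\big).
$$

Since $B=\varepsilon qT/8$ and $hT\ge2^{15}$, we get $\mathbb E_{\mathbb Q}V\ge q/2$.

**Step 2: The two laws are close.** As a function of $\sigma$, the likelihood of a transcript factors over customers. For a customer $i$ who is still present, the factor is $\Lambda_{i\sigma(i)}$. Under $\mathbb Q$, the favorites are therefore conditionally independent, and a trial is with the favorite with posterior probability $\alpha$.

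It follows that the customer's report has density $1-\alpha+\alpha\ell$ relative to the standard Gaussian. Given that report, her defection probability is exactly (7). So only the customers' trial reports contribute to the chain rule for $\mathrm{KL}(\mathbb P\|\mathbb Q)$.

Put $z=\alpha(\ell(Y)-1)$. We have $-\ln(1+z)\le-z+z^2/(1+z)$, and convexity gives $1/(1+z)\le1-\alpha+\alpha/\ell(Y)$. By (6), a trial contributes at most $\theta\alpha^2$.

Under $\mathbb P$, the reports of a given pair can be read from an independent Gaussian sequence. After $k$ of them, the second moment of $\Lambda_{ij}$ is $((1-h)^2(1+\theta))^k\le(1-h)^k$. Hence

$$
\mathbb E_{\mathbb P}\sum_{\text{trials of }(i,j)}\Lambda^2\le\frac1h. \tag{8}
$$

Summing over the $q^2$ pairs,

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\theta\cdot\frac4{q^2}\cdot\frac{q^2}h=\frac1{32}.
$$

The total variation distance is at most $1/8$, so $\mathbb E_{\mathbb P}V\ge3q/8$.

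**Step 3: Departures under $\mathbb P$ require many trials.** Let $G_i$ be the sum of $\Lambda$ over the trials of customer $i$, and let $G=\mathbb E_{\mathbb P}\sum_iG_i$. By Cauchy–Schwarz and (8), $G\le q\sqrt{S/h}$.

Expression (7) is concave in $\ell(Y)$, so its conditional mean is at most $h\alpha$. The expected number of defections is thus at most $2hG/q$.

A trial changes $M_i$ by $-h\Lambda+(1-h)\Lambda(\ell(Y)-1)$. Its final value is therefore $q-hG_i+\xi_i$, where $\xi_i$ is a sum of martingale differences. By (6) and (8), $\mathbb E\xi_i^2\le\theta q/h=q/128$. Quitting requires $hG_i+|\xi_i|>q/2$. By Markov's inequality, the expected number of quits is at most $2hG/q+\sqrt{q/32}$.

Since $q\ge4$, these bounds give

$$
\frac{3q}8\le4\sqrt{hS}+0.09q.
$$

Thus $S\ge q^2/(256h)$, and the regret on $u^0$ is at least

$$
\varepsilon S\ge\frac{q^2}{256\cdot640\,\varepsilon}\ge2^{-21}\,\frac{q^3T}B.
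$$

This proves part 2. ∎

## 7 Matching with Non-Transferable Utilities

It remains to prove the NTU case of Proposition 4.3. In this section, each agent breaks ties by a fixed order on its options, including staying unmatched. "Stable" refers to the resulting strict preferences. Auxiliary utility functions may exceed $1$.

### 7.1 Rounding in the stable lattice

A *requirement* on a stable matching has the form "customer $i$ receives at least $\beta$, or provider $j$ receives at least $\beta'$." Give each requirement a positive length, and define the length of a set by summation. The next lemma adapts threshold rounding of fractional cuts. Related rounding for stable matchings appears in [TS98].

**Lemma 7.1.** *For any finite family of requirements, at least one of the following holds.*

1. *Some subfamily of length at most $1$ is satisfied by no stable matching.*
2. *There is a random stable matching that violates each requirement with probability at most its length.*

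*Proof.* Suppose the first alternative fails. If two stable matchings satisfy a requirement, so does their meet: either one of them satisfies the provider's condition, or both satisfy the customer's. So every subfamily $P$ of length at most $1$ has a least satisfying stable matching $X_P$.

For $t\in[0,1]$, let $X(t)$ be the join of all $X_P$ for which $P$ has length at most $t$. Suppose $X(t)$ violates a requirement $A$. The provider receives his worst partner in a join, so his condition fails in some such $X_P$.

Now take $t'\in[t+\operatorname{len}(A),1]$. The matching $X_{P\cup\{A\}}$ exists and lies above $X_P$. The provider's condition fails there too, so the customer's condition holds. It then also holds in $X(t')$.

The times at which $A$ is violated thus lie in an interval of length $\operatorname{len}(A)$. Choose $t$ uniformly. ∎

### 7.2 Constructing the audit plan

*Proof of Proposition 4.3, NTU case.* Restrict attention to the compact set of proposals with $0\le r_a\le9$ for all $a$.

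**Step 1: Pricing a test together with the tests it causes.** We seek a vector $c\ge0$, indexed by pairs, such that

$$
c_e=\min_{o=(X,r):\ e\in X}F(o),\qquad\text{where }F(o)=\operatorname{cost}(o)+\sum_{e'}y_{e'}(o)\,c_{e'}.
$$

The minima are attained because $F$ is lower semicontinuous. By (1), the right side is a contraction in $c$ for the maximum norm, so a solution exists.

Let $c_\varnothing=\min_oF(o)$. The proposal with $X=\{e\}$ and $r\equiv9$ has all slacks at least $8$. Hence $c_\varnothing\le c_e\le10n$.

For each label $f$, choose a proposal $o_f$ attaining $c_f$. Consider the Markov chain that moves from $f$ to a pair $e$ with probability $y_e(o_f)$, and otherwise to $\varnothing$. A stationary distribution $\pi$ satisfies (2). Averaging the equations $c_f=F(o_f)$ under $\pi$ gives

$$
\sum_f\pi_f\operatorname{cost}(o_f)=\pi_\varnothing c_\varnothing.
$$

It therefore suffices to bound $c_\varnothing$, and we may assume $c_\varnothing\ge\lambda$.

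**Step 2: Raising utilities in stages.** Let $K=\lceil\log_2(10n/\lambda)\rceil+1$. For $e=(i,j)$ and $\delta\in\mathcal D$, define the requirement $(e,\delta)$ as

$$
r_i\ge v_i(j)+\delta\quad\text{or}\quad r_j\ge v_j(i)+\delta.
$$

This says that $s_e(r;v)\ge\delta$. Give it length $8K\delta/c_e$.

Start with $v^{(0)}=v$. At stage $k$, apply Lemma 7.1 to the market $v^{(k)}$ and the requirements with $c_e\ge2^kc_\varnothing$. Stop if the second alternative holds.

Otherwise, let $P_k$ be an unsatisfiable subfamily of length at most $1$. For each $((i,j),\delta)\in P_k$, raise the two utilities of that pair to $v_i(j)+\delta$ and $v_j(i)+\delta$, unless they are already higher. Call the result $v^{(k+1)}$.

Every stable matching of $v^{(k+1)}$ contains a pair from $P_k$. To see this, suppose one does not. It has the same payoffs under $v^{(k)}$ and is stable there, since only pairs outside it were raised. None of the raised pairs blocks it under $v^{(k+1)}$, so it satisfies all of $P_k$. This is a contradiction.

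There are no requirements at stage $K$, so the process stops at some stage $k\le K$.

**Step 3: Bounding the cost.** A stable matching $X$ of $v^{(k)}$, together with its payoffs under $v^{(k)}$, is a proposal $o$ for $v$. By the second alternative of Lemma 7.1, we can choose it so that

$$
\sum_{e:\ c_e\ge2^kc_\varnothing}y_e(o)\,c_e\le\sum_{e,\delta}\frac\lambda\delta\,c_e\cdot\frac{8K\delta}{c_e}\le8K\lambda n^2|\mathcal D|.
$$

Every $e\in X$ has $c_e\le F(o)$ by the definition of $c_e$. The families $P_0,\dots,P_{k-1}$ have total length at most $K$. Hence

$$
\operatorname{cost}(o)\le\sum_{l<k}\ \sum_{(e,\delta)\in P_l,\ e\in X}2\delta\le\frac{2F(o)}{8K}\cdot K=\frac{F(o)}4.
$$

Finally, consider the pairs with $c_e<2^kc_\varnothing$. There are none if $k=0$. If $k\ge1$, then $X$ contains a pair from $P_{k-1}$, so $2^kc_\varnothing\le2F(o)$. By (1), these pairs contribute at most $F(o)/4$ to $F(o)$.

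Combining the three bounds gives $c_\varnothing\le F(o)\le16K\lambda n^2|\mathcal D|$. ∎

## 8 When Can a Platform Check Its Own Model?

The separate upper bounds of [JWW+21] do not distinguish oblivious from adaptive arrivals. Once two guarantees are required together, that distinction changes the cost by a factor of $N$ when $n=\Theta(N)$, up to logarithms.

Three questions remain open. First, our adaptive bounds differ by a factor of $(N/n)^2$ when $n\ll N$. Second, the TU audit plan can be computed with polynomially many linear programs, but we have not shown that the NTU plan can be computed efficiently. Third, we combine one model with the unstructured class. It would be interesting to know whether a whole hierarchy of models can be combined at a similar cost.
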